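# Purifying Geo-Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much the parameter $\delta$ adds to geo-privacy (GP). We measure this by the factor by which $\varepsilon$ must grow before every $(\varepsilon,\delta)$-GP mechanism is close in total variation to a pure one. On every metric space of doubling dimension $d$, the factor is $\tilde O(\sqrt d)$ for polynomially small $\delta$, whatever the mechanism and its output space. The same bound holds for concentrated geo-privacy, and both bounds are optimal up to logarithmic factors. We then determine the factor up to constants for two basic metrics. It is $\Theta(\sqrt{d/\log(1/\delta)})$ in Euclidean space, and $\Theta(n/\log(1/\delta))$ for $n$ records from a large alphabet under the Hamming metric. Finally, we use Reed–Muller codes to show that it remains polynomial in $n$ for binary records, for every inverse-polynomial $\delta$. Thus protecting groups of all sizes with a single $\delta$ is much weaker than pure differential privacy.

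## 1 Introduction

*Geo-privacy* adapts differential privacy (DP) to inputs from a metric space $(U,\mathrm{dist})$: the closer two inputs are, the harder they must be to tell apart. The pure version is due to [ABCP13, CABP13]. Liang and Yi [LY23] studied the following two relaxations.

**Definition 1 (Geo-Privacy).** A mechanism $M:U\to V$ is $(\varepsilon,\delta)$-GP if all $x,y\in U$ and measurable $S\subseteq V$ satisfy
$$\Pr[M(x)\in S]\le e^{\varepsilon\,\mathrm{dist}(x,y)}\Pr[M(y)\in S]+\delta .$$
When $\delta=0$, we call $M$ *pure*, or $\varepsilon$-GP.

**Definition 2 (Concentrated Geo-Privacy).** $M$ is $\rho$-CGP if the Rényi divergences satisfy $D_\alpha(M(x)\|M(y))\le\alpha\rho\,\mathrm{dist}(x,y)^2$ for all $x,y\in U$ and $\alpha>1$.

### 1.1 From Approximate to Pure GP

In Definition 1, one value of $\delta$ serves all distances. In approximate DP, by contrast, $\delta$ deteriorates exponentially with the size of the protected group. This difference removes the usual benefits of $\delta$. Liang and Yi showed that $(\varepsilon,\delta)$-GP admits neither advanced composition nor the Gaussian mechanism. Standard packing lower bounds [HT10] also survive, since an event of probability $1/2$ at $x$ has probability at least $(1/2-\delta)e^{-\varepsilon\,\mathrm{dist}(x,y)}$ at $y$.

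Liang and Yi remarked that they knew of no approximate GP mechanism that fails to be pure. There is a trivial one, which reveals its input with probability $\delta$ and is otherwise silent. But that mechanism is within total variation $\delta$ of a pure one. The real question is whether *every* approximate GP mechanism is a pure one in disguise.

**Definition 3 (Purification Cost).** Two mechanisms are *$\eta$-close* if, on every input, their output distributions are within total variation distance $\eta$. The *purification cost* $\kappa_{\delta,\eta}(U)$ is the infimum of all $\kappa$ such that, for every $\varepsilon>0$, every $(\varepsilon,\delta)$-GP mechanism on $U$ is $\eta$-close to a $\kappa\varepsilon$-GP mechanism.

Closeness preserves every accuracy guarantee at once, adding at most $\eta$ to its failure probability.

### 1.2 Our Results

Below, $\tilde O(\cdot)$ hides logarithmic factors and treats $\eta$ as a constant, and $C$ is an absolute constant.

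1. **All doubling spaces** (Theorem 3.4). If $U$ has doubling dimension $d$ and $\delta\le 1/\tilde O(d)$, the cost is $\tilde O(\sqrt d)$. Moreover, every $\rho$-CGP mechanism is close to an $\tilde O(\sqrt{\rho d})$-GP mechanism. Both bounds are tight up to logarithmic factors. For $n$-tuples of points in $\mathbb R^d$, Liang and Yi found a gap of about $\sqrt{nd}$ between GP and CGP on the identity query. Our theorem shows that, measured in privacy budget, no query has an essentially larger gap.

2. **The Euclidean metric** (Theorems 4.3 and 4.4). If $\delta\ge e^{-d}$ and $C\sqrt\delta\log(d/\delta)\le\eta\le0.01$, with $\delta\le 0.01$, then
$$\kappa_{\delta,\eta}(\mathbb R^d)=\Theta\big(\sqrt{d/\log(1/\delta)}\big).$$
For smaller $\delta$ the cost is $O(1)$. For a single location in the plane, $\delta$ is therefore worth only a constant factor.

3. **The Hamming metric** (Theorems 4.5 and 4.6). If $2^{-n}\le\delta\le0.01$, $C\sqrt\delta\log n\le\eta\le1/2$, and the finite alphabet $\Sigma$ is large enough, then
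$$\kappa_{\delta,\eta}(\Sigma^n)=\Theta\big(n/\log(1/\delta)\big).$$
Here $\varepsilon$-GP is exactly $\varepsilon$-DP, while $(\varepsilon,\delta)$-GP means $(k\varepsilon,\delta)$-DP for groups of every size $k$.

4. **Binary records** (Theorem 4.7). For every constant $K\ge2$ and $\delta=n^{-K}$,
$$n^{\Omega(1/\log K)}\le\kappa_{\delta,0.01}(\{0,1\}^n)\le\tilde O(\sqrt n).$$
The lower bound also holds for the metric $\mathrm{dist}_1$ of [LY23], the sum of the distances between corresponding points of two tuples.

The upper bounds are information-theoretic. We make no claim about running time.

### 1.3 Related Work

Under the discrete metric, GP is local DP. There, Bun, Nelson and Stemmer [BNS18] showed that non-interactive approximate protocols can be made pure at a constant-factor cost in $\varepsilon$. In the central model, Lin, Wang, Ma and Wang [LWMW25] purify a mechanism by post-processing. They need $\log(1/\delta)$ to grow with the dimension of the output, or with the logarithm of the number of outputs. Our bounds do not depend on the output space.

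The closest work in technique is that of Fitzsimons [Fit26]. Building on the extension theorem of [BCSZ18], he makes private multiplicative weights [HR10] pure by taking a distance-penalized envelope of its likelihoods and bounding the envelope on balls of growing radius. Zou [Zou26] obtains the same error rate efficiently by smoothing the input. Both analyses use the explicit form of the multiplicative-weights likelihood. We use the envelope of [Fit26], but for an arbitrary mechanism its mass can be uncontrolled. Our main step is to trim the likelihoods first, so that the envelope has mass close to one.

We also borrow several other ideas. The predictor in Section 3 uses the classical redundancy bound for Bayesian mixtures [YB99], and learning it under composition is in the spirit of [HR10]. Lemma 4.1 connects nearby inputs through shared random points, as in the construction of high-dimensional spanners [HIS13]. Our Hamming lower bounds attenuate the output by the distance to a set of well-behaved inputs, as in propose-test-release [DL09]. The binary construction uses the Reed–Muller quotient behind the short code [BGH+15].

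## 2 Preliminaries

### 2.1 Notation

We write $|xy|=\mathrm{dist}(x,y)$ and $(t)_+=\max(t,0)$. The distribution of $M(x)$ is $P_x$. Logarithms are natural unless indicated. Multiplying the metric by $\varepsilon$ turns $(\varepsilon,\delta)$-GP into $(1,\delta)$-GP and $\frac{\varepsilon^2}{2}$-CGP into $\frac12$-CGP. We use this normalization in the proofs of all upper bounds.

We need densities for only countably many inputs at a time, so we may take densities $p_x$ with respect to a common measure. Then $(1,\delta)$-GP says that
$$\int (p_x-e^{|xy|}p_y)_+\le\delta. \tag{1}$$

We use three standard facts about total variation (TV) and Kullback–Leibler divergence (KL):

- Pinsker's inequality: $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.
- The Bretagnolle–Huber inequality: $\int\min(p,q)\ge\frac12e^{-\mathrm{KL}(p\|q)}$ (see [Tsy09]).
- If $e^{-r}q\le p\le e^rq$, then $\mathrm{KL}(p\|q)\le r^2/2$ [BS16].

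### 2.2 Nets and Envelopes

A space has *doubling dimension* at most $d$ if every ball is covered by $2^d$ balls of half the radius. Every $d$-dimensional normed space has doubling dimension $O(d)$. An *$s$-net* is a maximal set with pairwise distances greater than $s$, so every point lies within $s$ of it. The next two lemmas are routine and are proved in Appendix A.

**Lemma 2.1.** *Let $U$ have doubling dimension at most $d\ge1$, and let $N$ be an $s$-net with $0<s\le1$. Then $N$ is countable, and for all $x\in U$,*
$$\sum_{u\in N}e^{-|xu|/2}\le e^{\ell},\qquad\text{where }\ell:=d\log(36d/s).$$

**Lemma 2.2.** *Let $M$ be $(1,\delta)$-GP, or let it be $\frac12$-CGP and put $\delta=0$. For all $x,y\in U$ there is a distribution $P'$ with*
$$\mathrm{TV}(P',P_y)\le\delta\quad\text{and}\quad\mathrm{KL}(P'\|P_x)\le|xy|^2/2. \tag{2}$$

All our pure mechanisms come from the following construction.

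**Lemma 2.3 (Trimmed envelope).** *Let $M$ satisfy (2), let $N\subseteq U$ be countable with every point of $U$ within $s\ge0$ of $N$, and let $\lambda\ge1$. Given measurable functions $0\le\tilde p_y\le p_y$ for $y\in N$, put*
$$F_x(z)=\sup_{y\in N}e^{-\lambda|xy|}\,\tilde p_y(z).$$
*Suppose that $\int\tilde p_x\ge1-\beta>0$ and $\int F_x\le1+\beta$ for all $x\in N$. Then $M$ is $(2\beta+3\lambda s+\delta)$-close to a $2\lambda$-GP mechanism.*

*Proof.* The triangle inequality gives $F_x\le e^{\lambda|xx'|}F_{x'}$ for all $x,x'\in U$. Hence every $\int F_x$ is positive and finite, and the densities $q_x=F_x/\int F_x$ define a $2\lambda$-GP mechanism.

For $x\in N$ we have $\min(p_x,q_x)\ge\tilde p_x/(1+\beta)$, so $\mathrm{TV}(p_x,q_x)\le2\beta$. Now move an arbitrary input to a point of $N$ within distance $s$. This changes $q_x$ by at most $1-e^{-2\lambda s}\le2\lambda s$ in total variation. By (2) and Pinsker's inequality, it changes $P_x$ by at most $\delta+s/2$. ∎

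## 3 Purification in Doubling Spaces

Throughout this section, $M$ satisfies (2), and $N$ and $\ell$ are as in Lemma 2.1.

A ball around $x$ may contain exponentially many net points $y$, so we cannot afford to bound the envelope by a sum over them. Instead, we construct one density that dominates all their trimmed likelihoods simultaneously. We obtain it by running $M$ repeatedly and predicting its next output. Composition, as in CGP, keeps the predictions made from $x$ and from $y$ comparable. The predictor is used only to define and analyze the trimming, and is never released.

### 3.1 A Private Predictor

For $y,u\in N$, let $\pi_y(u)=e^{-|yu|}/Z_y$, where $Z_y=\sum_{v\in N}e^{-|yv|}\in[1,e^\ell]$.

> **Algorithm 1: Predictor**
>
> **Input:** $y\in N$; an integer $T\ge0$. **Output:** a probability density $w$ on $V$.
>
> 1. Draw a center $c\sim\pi_y$.
> 2. Independently draw $z_1,\dots,z_T\sim P_y$ and a uniform $t\in\{0,\dots,T\}$.
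> 3. Compute the posterior $\pi(u)\propto\pi_c(u)\prod_{i\le t}p_u(z_i)$ on $N$.
> 4. Return $w=\sum_u\pi(u)p_u$.

If the posterior is undefined, which has probability zero, return $p_c$. Let $K_y$ be the distribution of the transcript $(c,z_1,\dots,z_T,t)$. The map from transcripts to densities $w$ does not depend on $y$. We write $\bar w_y=\mathbb E_{K_y}w$, which is again a probability density.

**Lemma 3.1.** *For all $x,y\in N$:*

1. $\mathbb E_{K_y}\mathrm{KL}(p_y\|w)\le3\ell/(T+1)$.
2. *There is a distribution $K'$ with $\mathrm{TV}(K',K_y)\le T\delta$ and $\mathrm{KL}(K'\|K_x)\le(T+4)|xy|^2/2$.*

*Proof.* Fix $c$, and let $w_t$ be the prediction after $t$ samples. By the chain rule,
$$\sum_{t=0}^T\mathbb E\,\mathrm{KL}(p_y\|w_t)=\mathrm{KL}\Big(P_y^{T+1}\,\Big\|\,\sum_u\pi_c(u)P_u^{T+1}\Big)\le\log\frac1{\pi_c(y)}\le|yc|+\ell .$$
Jensen's inequality and Lemma 2.1 give $\mathbb E|yc|\le2\log\mathbb E e^{|yc|/2}\le2\ell$. This proves part 1.

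For part 2, obtain $K'$ from $K_y$ by drawing the samples from the distribution $P'$ in (2). This changes the transcript by at most $T\delta$ in total variation. Each sample contributes at most $|xy|^2/2$ to the divergence. The center contributes at most $2|xy|^2$, because $|\log(\pi_y/\pi_x)|\le2|xy|$. ∎

### 3.2 Trimming at One Scale

At the smallest scale, we need domination with no multiplicative loss.

**Lemma 3.2.** *Let $0<\alpha\le1/4$, $r_0=\alpha^2/\sqrt\ell$ and $\delta\le\alpha^3/(3\ell)$. There are functions $0\le p_y^0\le p_y$ with $\int p_y^0\ge1-3\alpha$, and probability densities $\bar w_x$, such that $p_y^0\le\bar w_x$ for all $x,y\in N$ with $|xy|\le r_0$.*

*Proof.* Take $T=\lceil2\ell/\alpha^2\rceil$, so that $T+4\le3\ell/\alpha^2$. By Lemma 3.1 and Pinsker's inequality,
$$\mathbb E_{K_y}\mathrm{TV}(p_y,w)\le\alpha,\qquad \mathrm{TV}(K_x,K_y)\le T\delta+\tfrac12r_0\sqrt{T+4}\le2\alpha .$$
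Define
$$p_y^0=\big(\mathbb E_{K_y}\min(w,p_y)-2\alpha p_y\big)_+ .$$
The first bound gives $\int p_y^0\ge1-3\alpha$. For fixed $z$, the variable $\min(w(z),p_y(z))$ lies in $[0,p_y(z)]$. So the second bound gives
$$\bar w_x\ge\mathbb E_{K_x}\min(w,p_y)\ge\mathbb E_{K_y}\min(w,p_y)-2\alpha p_y .$$
Since $\bar w_x\ge0$, we conclude that $\bar w_x\ge p_y^0$. ∎

At larger scales, the penalty $e^{-\lambda|xy|}$ can absorb an exponential loss.

**Lemma 3.3.** *Let $16/\lambda\le r\le\lambda/64$ and $\delta\le\lambda^{-2}$. There are sets $G_y\subseteq V$ with $P_y(G_y)\ge1-3072\,\ell/\lambda^2$, and probability densities $\bar w_x$, such that*
$$p_y\mathbf 1_{G_y}\le4e^{\lambda r/4}\,\bar w_x\qquad\text{for all }x,y\in N\text{ with }|xy|\le r .$$

*Proof.* Take $T=\lfloor\lambda/(16r)\rfloor$ and $a=\lambda r/8\ge2$. For $z\in V$, let $H_{y,z}$ be the set of transcripts with $p_y(z)\le e^aw(z)$. Define
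$$G_y=\{z:K_y(H_{y,z})\ge3/4\}.$$

The function $p_y\log(p_y/w)-p_y+w$ is nonnegative and integrates to $\mathrm{KL}(p_y\|w)$. It is at least $(a-1)p_y$ wherever $p_y>e^aw$. Therefore
$$\mathbb E_{z\sim P_y}\big[1-K_y(H_{y,z})\big]\le\frac{3\ell}{(T+1)(a-1)}\le\frac{768\,\ell}{\lambda^2}.$$
Markov's inequality gives the bound on $P_y(G_y)$.

Now let $z\in G_y$ and $|xy|\le r$, and take $K'$ from Lemma 3.1. Since $T\delta\le1/4$, we have $K'(H_{y,z})\ge1/2$. Also,
$$\mathrm{KL}(K'\|K_x)\le\lambda r/32+2r^2\le\lambda r/16 .$$
Data processing, applied to the indicator of $H_{y,z}$, gives
$$\frac{\lambda r}{16}\ge\frac12\log\frac1{K_x(H_{y,z})}-\log2 .$$
Thus $K_x(H_{y,z})\ge\frac14e^{-\lambda r/8}$, and
$$\bar w_x(z)\ge K_x(H_{y,z})\,e^{-a}p_y(z)\ge\tfrac14e^{-\lambda r/4}p_y(z).\qquad∎$$

In both lemmas the trimming of $p_y$ does not depend on $x$. This is why no union bound over inputs is needed.

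### 3.3 The Purification Theorem

**Theorem 3.4.** *There is an absolute constant $C$ with the following property. Let $U$ have doubling dimension at most $d\ge1$, let $0<\eta\le1/4$, and put*
$$\lambda=C\eta^{-2}\sqrt d\,\log^{3/2}(d/\eta).$$
*If $M$ is $(\varepsilon,\delta)$-GP with $\delta\le\lambda^{-2}$, or if $M$ is $\frac{\varepsilon^2}2$-CGP, then $M$ is $\eta$-close to a $2\lambda\varepsilon$-GP mechanism.*

*Proof.* Normalize $\varepsilon=1$, taking $\delta=0$ in the CGP case. Put $\alpha=\eta/12$ and $s=\alpha/\lambda$, and let $N$ be an $s$-net. Let $r_j=2^j\alpha^2/\sqrt\ell$, and let $J$ be the largest index with $r_J\le\lambda/64$. With $g=\log(d/\eta)\ge1$, we have
$$\ell=O(dg\log C),\qquad J=O(g\log C),\qquad\lambda r_0=\Omega\big(Cg/\sqrt{\log C}\big).$$
So for large enough $C$, we have $\lambda r_0\ge16$ and $\lambda^{-2}\le\alpha^3/(3\ell)$, and each of the quantities
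$$\frac{3072\,J\ell}{\lambda^2},\qquad\sum_{j\ge1}4e^{-\lambda r_j/4},\qquad e^{\ell-\lambda^2/256} \tag{3}$$
is at most $\alpha$.

Apply Lemma 3.2 at radius $r_0$ and Lemma 3.3 at radii $r_1,\dots,r_J$, indexing the resulting objects by the scale. Put
$$\tilde p_y=p_y^0\prod_{j=1}^J\mathbf 1_{G_{y,j}} .$$
Then $\int\tilde p_y\ge1-4\alpha$.

Fix $x\in N$. If $r_{j-1}<|xy|\le r_j$, then $e^{-\lambda|xy|}\le e^{-\lambda r_j/2}$. Consequently,
$$F_x\le\bar w_{x,0}+\sum_{j=1}^J4e^{-\lambda r_j/4}\,\bar w_{x,j}+\sum_{y\in N:\,|xy|>r_J}e^{-\lambda|xy|}p_y .$$
Since $r_J>\lambda/128$, Lemma 2.1 bounds the integral of the last sum by $e^{\ell-(\lambda-1/2)r_J}\le e^{\ell-\lambda^2/256}$. Hence $\int F_x\le1+2\alpha$ by (3). Lemma 2.3 with $\beta=4\alpha$ gives a $2\lambda$-GP mechanism within distance $8\alpha+3\alpha+\delta\le\eta$. ∎

**Remark 1 (Tightness).** For approximate GP, see Theorem 4.4. For CGP, the Gaussian mechanism releases a point of $\mathbb R^d$ with error $R=O(\sqrt{d/\rho})$ with probability $3/4$. Suppose an $\varepsilon'$-GP mechanism achieves this error with probability $1/2$. A ball of radius $4R$ contains $2^d$ points with pairwise distances above $2R$, so $2^{d-1}e^{-4\varepsilon'R}\le1$. For $d\ge2$ this forces $\varepsilon'=\Omega(\sqrt{\rho d})$.

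**Remark 2 (Composition).** A $k$-fold adaptive composition of $\varepsilon$-GP mechanisms is $\frac{k\varepsilon^2}2$-CGP [LY23]. By Theorem 3.4, it is close to an $\tilde O(\sqrt{kd})\varepsilon$-GP mechanism. This is consistent with the impossibility of advanced composition in [LY23], which concerns the unmodified composition.

## 4 The Cost under Specific Metrics

Throughout this section, $0<\delta\le0.01$ and $\Lambda=\log(1/\delta)$.

### 4.1 Technical Lemmas

The first lemma gives sharper trimming when nearby inputs can be randomly moved to a common point. It suffices that this happen with probability $\sqrt\delta$.

**Lemma 4.1.** *Let $M$ be $(1,\delta)$-GP, let $N$ be countable with pairwise distances greater than $r_0>0$, and put $r_j=2^jr_0$. Suppose that for each $x\in N$ and $1\le j\le J$ there is a measure $\mu_{x,j}$ on $N$ of mass at most one, supported within distance $Lr_j$ of $x$, such that*
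$$\sum_u\min\big(\mu_{x,j}(u),\mu_{y,j}(u)\big)\ge\sqrt\delta\qquad\text{whenever }|xy|\le r_j. \tag{4}$$
*Then there are functions $0\le\tilde p_y\le p_y$ such that, for all $x\in N$,*
$$\int\tilde p_x\ge1-J\sqrt\delta,\qquad\int\sup_{y:\,|xy|\le r_J}e^{-4L|xy|}\tilde p_y\le1+J\sqrt\delta .$$

*Proof.* Put $\theta_j=e^{Lr_j}$ and
$$A_{x,j}=\frac1{\sqrt\delta}\sum_u\mu_{x,j}(u)(p_x-\theta_jp_u)_+,\qquad B_{x,j}=\frac1{\sqrt\delta}\sum_u\mu_{x,j}(u)(p_u-\theta_jp_x)_+ .$$
By (1), each has integral at most $\sqrt\delta$. Define $\tilde p_y=(p_y-\sum_jA_{y,j})_+$, which has the required mass.

Suppose $r_{j-1}<|xy|\le r_j$. Let $\mu$ be $\min(\mu_{x,j},\mu_{y,j})$, normalized to a probability measure. By (4), $\sqrt\delta\,\mu$ is dominated by both $\mu_{x,j}$ and $\mu_{y,j}$. Therefore
$$p_y\le\theta_j\,\mathbb E_{u\sim\mu}p_u+A_{y,j},\qquad\mathbb E_{u\sim\mu}p_u\le\theta_jp_x+B_{x,j}.$$
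It follows that $\tilde p_y\le\theta_j^2(p_x+B_{x,j})$, while $e^{-4L|xy|}\le\theta_j^{-2}$. Together with $\tilde p_x\le p_x$, this bounds the supremum by $p_x+\sum_jB_{x,j}$. ∎

Two of our lower bounds use mechanisms that release a random seed and one bit. Given functions $f_\omega:U\to[-1,1]$ indexed by a finite set, let $M_f(x)$ output $(\omega,b)$, where $\omega$ is uniform and the bit $b$ equals $1$ with probability $\frac12+\frac14f_\omega(x)$.

**Lemma 4.2.**

1. *If $\Pr_\omega\big[|f_\omega(x)-f_\omega(y)|>\varepsilon|xy|\big]\le\delta$ for all $x,y$, then $M_f$ is $(\varepsilon,\delta)$-GP.*
2. *Let $X$ be a random input independent of $\omega$. Suppose each map $\tau_\omega:U\to U$ preserves the distribution of $X$ and moves points by at most $r$, and that $\mathbb E|f_\omega(X)-f_\omega(\tau_\omega X)|\ge1/2$. Then every $\varepsilon'$-GP mechanism that is $0.01$-close to $M_f$ has $\varepsilon'\ge0.08/r$.*

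*Proof.* Part 1 holds because $t\mapsto\log(\frac12\pm\frac t4)$ is $1$-Lipschitz on $[-1,1]$, and the exceptional seeds have probability at most $\delta$.

For part 2, let $p_x(\omega)$ and $q_x(\omega)$ be the probabilities of the output $(\omega,1)$ under $M_f$ and under the pure mechanism. For every $x$, we have $\sum_\omega|p_x(\omega)-q_x(\omega)|\le0.02$. Since each $\tau_\omega X$ is distributed as $X$,
$$\frac18\le\sum_\omega\mathbb E\big|p_X(\omega)-p_{\tau_\omega X}(\omega)\big|\le0.04+\sum_\omega\mathbb E\big|q_X(\omega)-q_{\tau_\omega X}(\omega)\big|\le0.04+e^{\varepsilon'r}-1 .$$
Thus $\varepsilon'r\ge\log1.085>0.08$. ∎

### 4.2 The Euclidean Metric

**Theorem 4.3.** *Every $(\varepsilon,\delta)$-GP mechanism on Euclidean $\mathbb R^d$ is $O(\sqrt\delta\log(d/\delta))$-close to an $8\big(3+\sqrt{2d/\Lambda}\big)\varepsilon$-GP mechanism.*

*Proof.* Normalize $\varepsilon=1$. Put $L=3+\sqrt{2d/\Lambda}$, $\lambda=4L$ and $s=r_0=\sqrt\delta/\lambda$. Take an $s$-net $N$, with $\ell$ given by Lemma 2.1 for doubling dimension $O(d)$. Let $J$ be the least index with $r_J\ge\ell+\Lambda$. Then $J=O(\log(d/\delta))$.

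To define $\mu_{x,j}$, draw a standard Gaussian vector $Z$ and round $x+r_j\sqrt{2/\Lambda}\,Z$ to the nearest net point, breaking ties in a fixed order. Discard the outcomes with $\|Z\|>\sqrt d+\sqrt{2\Lambda}$. By Gaussian concentration, these have probability at most $\delta$. The remaining measure is supported within $Lr_j$ of $x$.

If $|xy|\le r_j$, the two Gaussians have divergence at most $\Lambda/4$, so their overlap is at least $\frac12\delta^{1/4}$. Rounding cannot decrease the overlap, and discarding decreases it by at most $2\delta$. Since $\frac12\delta^{1/4}-2\delta\ge\sqrt\delta$, condition (4) holds.

Lemma 4.1 now controls the envelope up to distance $r_J$. Farther points contribute mass at most $e^{\ell-r_J}\le\delta$. Apply Lemma 2.3 with $\beta=J\sqrt\delta+\delta$, noting that the claim is trivial if $\beta\ge1$. ∎

For the lower bound, one noisy bit about a random projection is enough.

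**Theorem 4.4.** *For every $\varepsilon>0$, there is an $(\varepsilon,\delta)$-GP mechanism on $\mathbb R^d$ such that every $\varepsilon'$-GP mechanism $0.01$-close to it has $\varepsilon'=\Omega(\varepsilon\sqrt{d/\Lambda})$.*

*Proof.* Let $t=\sqrt{2\log(2/\delta)}$. For $\omega\in\{\pm1\}^d$, let $f_\omega(x)$ be $\varepsilon\langle\omega,x\rangle/t$ clipped to $[-1,1]$. Hoeffding's inequality and Lemma 4.2(1) show that $M_f$ is $(\varepsilon,\delta)$-GP.

Take $X\sim\mathcal N\big(0,\frac{t^2}{\varepsilon^2d}I\big)$, so that $\xi=\varepsilon\langle\omega,X\rangle/t$ is standard normal. Let $\tau_\omega$ reflect the slab $\{x:|\langle\omega,x\rangle|\le t/\varepsilon\}$ in the hyperplane $\omega^\perp$, and fix all other points. This preserves the distribution of $X$ and moves points by at most $2t/(\varepsilon\sqrt d)$. Moreover,
$$\mathbb E|f_\omega(X)-f_\omega(\tau_\omega X)|=2\,\mathbb E\big[|\xi|\mathbf 1_{|\xi|\le1}\big]=\frac{4(1-e^{-1/2})}{\sqrt{2\pi}}>\frac12 .$$
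Lemma 4.2(2) gives $\varepsilon'\ge0.04\,\varepsilon\sqrt d/t$. ∎

### 4.3 The Hamming Metric

The doubling dimension of $\Sigma^n$ grows with the alphabet, but the purification cost stays bounded.

**Theorem 4.5.** *For any finite $\Sigma$ and $n\ge2$, every $(\varepsilon,\delta)$-GP mechanism on $\Sigma^n$ is $O(\sqrt\delta\log n)$-close to an $8(2+n/\Lambda)\varepsilon$-DP mechanism.*

*Proof.* Multiply the metric by $\varepsilon$. Take $N=\Sigma^n$, $r_0=\varepsilon/2$ and $J=1+\lceil\log_2n\rceil$. The radius $r_j$ corresponds to $k=2^{j-1}$ changed records. Put $\theta=\delta^{1/(2k)}$ and $m=\min(n,k+\lceil\theta n\rceil)$. Define $\mu_{x,j}$ by overwriting a uniformly random set of $m$ records of $x$ with a fixed symbol.

If $x$ and $y$ differ in at most $k$ records, the random set covers all of them with probability at least $\theta^k=\sqrt\delta$. This proves (4). Since $ue^{-u}\le1/e$,
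$$\frac mk\le2+\frac nke^{-\Lambda/(2k)}\le2+\frac n\Lambda=:L .$$
No two inputs are farther apart than $r_J$. So Lemmas 4.1 and 2.3, with $s=0$ and $\lambda=4L$, complete the proof. ∎

**The committee problem.** Call each $k$-subset $I\subseteq[n]$ a *committee*, and give it a secret $a_I\in[q]$. Each user holds the secrets of all committees to which that user belongs. Let $D(a)\in\Sigma^n$ be the resulting dataset, where $\Sigma$ is any alphabet with at least $q^{\binom{n-1}{k-1}}$ symbols. On input $D(a)$, the task is to output some pair $(I,a_I)$.

**Theorem 4.6.** *Let $k=\lceil\log_2(1/\delta)\rceil\le n$, $\varepsilon\ge100/n$ and $q=\lfloor e^{\varepsilon n/24}\rfloor$. Some $(\varepsilon,\delta)$-GP mechanism on $\Sigma^n$ solves every instance of the committee problem with probability at least $0.98$. Every $\varepsilon'$-DP mechanism that solves every instance with probability at least $1/4$ has $\varepsilon'\ge\varepsilon n/(48k)$.*

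*Proof.* For $x\in\Sigma^n$, fix a nearest dataset $D(a(x))$, and let $\Delta(x)$ be its distance from $x$. Put $\gamma(x)=(n/6-\Delta(x))_+$, which is $1$-Lipschitz. The mechanism draws $I$ uniformly and outputs $(I,v)$, where $v\in[q]$ is drawn with probability proportional to $e^{\varepsilon u_x(v)/2}$ for the score
$$u_x(v)=\gamma(x)\,\mathbf 1[v=a(x)_I].$$
On $D(a)$, it fails with probability at most $qe^{-\varepsilon n/12}<0.02$.

For privacy, fix $x$ and $y$. By the analysis of the exponential mechanism [MT07], it suffices to show that $\max_v|u_x(v)-u_y(v)|\le|xy|$ with probability at least $1-\delta$ over $I$. The inequality holds for every $I$ if $|xy|\ge n/6$ or $\gamma(x)\gamma(y)=0$. Otherwise, $D(a(x))$ and $D(a(y))$ differ in at most $n/2$ records. The inequality can then fail only if $a(x)_I\ne a(y)_I$, which requires all of $I$ to lie among those records. This has probability at most $2^{-k}\le\delta$.

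Now let $Q_a$ be the output distribution of an $\varepsilon'$-DP mechanism on $D(a)$, where $a$ is uniformly random. Let $a^I$ be $a$ with the secret of $I$ resampled. Resampling changes at most $k$ records, and $a^I$ is uniform and independent of $a_I$. So the average success probability is
$$\sum_I\mathbb E\,Q_a(I,a_I)\le e^{\varepsilon'k}\sum_I\mathbb E\,Q_{a^I}(I,a_I)=\frac{e^{\varepsilon'k}}q\,\mathbb E\sum_{I,v}Q_a(I,v)\le\frac{e^{\varepsilon'k}}q .$$
If this is at least $1/4$, then $e^{\varepsilon'k}\ge e^{\varepsilon n/24}/8\ge e^{\varepsilon n/48}$. ∎

### 4.4 Binary Records

The committee problem stores at least $1/\delta$ independent secrets when $k\le n/2$, which is far too many for $n$ bits. To obtain a separation on binary data, we replace the secrets by signs that behave independently only near a given codeword.

**Theorem 4.7.** *There is an absolute constant $c_0>0$ such that the following holds for all large $n$ and all integers $2\le a\le\log n$. If $U$ contains the Hamming cube $\{0,1\}^n$ isometrically, then*
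$$\kappa_{\delta,0.01}(U)\ge n^{c_0/\log a}\qquad\text{for }\delta=n^{-c_0a/\log a}.$$

The cost is nondecreasing in $\delta$, so constant values of $a$ give the bound in Section 1.2. Taking $a=\lfloor\log n\rfloor$ gives a negligible $\delta$ and a cost of $n^{\Omega(1/\log\log n)}$.

*Proof.* Let $t$ be the largest integer with $C(4ea)^t\le n$, where $C$ is a large constant. Put
$$m=at,\qquad h=2^t,\qquad k=n/h .$$
Then $h\ge n^{\Omega(1/\log a)}$, $m=O(\log^2n)$, and $k/h\ge C(ea)^t\ge Cm$.

**The code.** Identify subsets of $\mathbb F_2^m$ with their indicator functions, so that addition is symmetric difference. A *flat* is an affine subspace of codimension $t$. Let $\mathcal R$ be the Reed–Muller code of degree $m-t-1$. We use three standard properties of $\mathcal R$:

- Its members meet every flat in an even number of points.
- Its nonempty members have at least $2h$ points.
- It has $2^{\sum_{j\le t}\binom mj}\le2^{(ea)^t}$ cosets.

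Let $\|A\|$ be the size of the smallest set in $A+\mathcal R$. The optimal testing theorem [BKS+10, Theorem 1] says that, for an absolute constant $\epsilon_1>0$ and a uniformly random flat $\phi$,
$$\Pr\big[\,|A\cap\phi|\text{ is odd}\,\big]\ge\min\{\|A\|/(2h),\ \epsilon_1\}.$$

Draw $n$ independent flats $\phi_1,\dots,\phi_n$, and define the linear map
$$E(A)=\big(|A\cap\phi_j|\bmod2\big)_{j\le n}\in\{0,1\}^n .$$
A random flat contains a given point with probability $1/h$, and two given points with probability at most $1/h^2$. Apply Chernoff bounds with a union bound over cosets, points and pairs. For large $C$, some choice of flats satisfies both of the following, where $c_1>0$ is absolute:

- **(E1)** Every $E(A)$ has weight at least $c_1k\min(\|A\|,h)$.
- **(E2)** Every point lies in between $k/2$ and $2k$ flats. Any two distinct points lie together in at most $2k/h$ flats.

Fix such a choice, and call the vectors $E(A)$ *codewords*. By (E1), the kernel of $E$ is $\mathcal R$. Put
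$$L=\big\lfloor\sqrt{h/m}/100\big\rfloor,\qquad R=c_1kL/3 .$$
If two codewords $u,v$ satisfy $|uv|<3R$, then (E1) gives a set $B(u,v)$ of size at most $L$ with $u+v=E(B(u,v))$. This set is unique because $2L<2h$. Similarly, since $3L<2h$, any three codewords with pairwise distances below $3R$ satisfy
$$B(u,v)+B(u,v')=B(v,v'). \tag{5}$$

**The mechanism.** The seed is $\omega=(i,g)\in\mathbb F_2^m\times\{\pm1\}^n$. For a codeword $u$, let
$$\psi_\omega(u)=\frac1{\sqrt k}\sum_{j:\,i\in\phi_j}g_j(-1)^{u_j}.$$
Adding $E(\{i\})$ to $u$ negates $\psi_\omega(u)$. Let $W_\omega$ be the set of codewords $u$ such that
$$\psi_\omega(u)\,\psi_\omega(u+E(B))>0\qquad\text{for all }B\text{ with }|B|\le L\text{ and }i\notin B .$$
This set is invariant under adding $E(\{i\})$. For $x\in U$, fix a nearest codeword $x^*$, and define
$$\gamma_\omega(x)=\big(1-\mathrm{dist}(x,W_\omega)/R\big)_+,\qquad f_\omega(x)=\gamma_\omega(x)\,\mathrm{sgn}\,\psi_\omega(x^*).$$
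If $W_\omega$ is empty, take $\gamma_\omega=0$. Our mechanism is $M_f$.

**Privacy.** Fix $x,y\in U$. The function $\gamma_\omega$ is $(1/R)$-Lipschitz, so the inequality
$$|f_\omega(x)-f_\omega(y)|\le2|xy|/R \tag{6}$$
holds if $|xy|\ge R$ or $\gamma_\omega(x)\gamma_\omega(y)=0$. Otherwise, choose $u\in W_\omega$ with $|xu|<R$. Both $|xx^*|$ and $|yy^*|$ are below $R$, so $u,x^*,y^*$ have pairwise distances below $3R$.

For $v\in\{x^*,y^*\}$, the definition of $W_\omega$ shows that $\psi_\omega(v)$ has the sign of $\psi_\omega(u)$ if $i\notin B(u,v)$, and the opposite sign if $i\in B(u,v)$. By (5), the signs at $x^*$ and $y^*$ agree unless $i\in B(x^*,y^*)$. When they agree, (6) holds.

The set $B(x^*,y^*)$ does not depend on the seed. Hence (6) fails with probability at most $L/2^m\le h^{1-a}$. By Lemma 4.2(1), $M_f$ is $(\varepsilon,h^{1-a})$-GP with $\varepsilon=2/R$.

**The lower bound.** Fix a codeword $u$ and a point $i$. We claim that $u\in W_\omega$ with probability at least $0.7$ over $g$.

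By (E2), $\psi_\omega(u)$ is a sum of at least $k/2$ independent terms $\pm1/\sqrt k$. For large $n$, the central limit theorem gives $\Pr[|\psi_\omega(u)|\le0.1]\le0.2$.

Next, let $i\notin B$ and $|B|=b$ with $1\le b\le L$. By (E2), the difference $\psi_\omega(u+E(B))-\psi_\omega(u)$ is a sum of at most $2bk/h$ independent symmetric terms $\pm2/\sqrt k$. By Hoeffding's inequality and $h\ge10^4mb^2$, its absolute value reaches $0.1$ with probability at most
$$2e^{-h/(1600b)}\le2e^{-6mb}.$$
There are at most $2^{mb}$ such sets of size $b$, so these events have total probability below $0.1$. This proves the claim.

Let $X$ be a uniform codeword. Let $\tau_\omega$ add $E(\{i\})$ to codewords and fix all other points. It preserves the distribution of $X$ and moves points by at most $2k$. Whenever $X\in W_\omega$, we have $|f_\omega(X)-f_\omega(\tau_\omega X)|=2$. By Lemma 4.2(2), every $\varepsilon'$-GP mechanism that is $0.01$-close to $M_f$ satisfies
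$$\frac{\varepsilon'}\varepsilon\ge\frac{0.04}k\cdot\frac R2=\Omega(L),$$
which is at least $h^{1/3}$ for large $n$. Since $h^{1-a}\le h^{-a/2}$ and $h\ge n^{\Omega(1/\log a)}$, the theorem follows. ∎

## 5 Concluding Remarks

The value of $\delta$ in geo-privacy is governed by the geometry of the inputs. It is worth a constant factor in the plane, at most about $\sqrt d$ in doubling dimension $d$, and $n/\log(1/\delta)$ for $n$ arbitrary records.

Three quantitative gaps remain. First, we do not know whether the Euclidean bound $O(1+\sqrt{d/\log(1/\delta)})$ holds in every doubling space when $\delta$ is polynomially small. This would be a nonlinear analogue of the comparison between weak and strong moments in [LN20]. Second, the factor in Theorem 3.4 is polynomial in $1/\eta$, whereas Theorems 4.3 and 4.5 reach $\eta\approx\sqrt\delta$ at no extra cost. Third, the exponent for binary records is open: Theorem 4.7 shows that it is positive, and Theorem 3.4 shows that it is at most $1/2$.

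## Appendix A: Missing Proofs

*Proof of Lemma 2.1.* By repeated halving, a ball of radius $k\ge1$ is covered by at most $(4k/s)^d$ balls of radius $s/2$. Each contains at most one net point, so $N$ is countable. Using $k^de^{-k/4}\le(4d/e)^d$,
$$\sum_{u\in N}e^{-|xu|/2}\le\sum_{k\ge1}\Big(\frac{4k}s\Big)^de^{-(k-1)/2}\le\Big(\frac{16d}{es}\Big)^d\frac{e^{1/2}}{e^{1/4}-1}\le6\Big(\frac{6d}s\Big)^d\le e^\ell .\qquad∎$$

*Proof of Lemma 2.2.* For CGP, take $P'=P_y$ and let the Rényi order tend to $1$.

For approximate GP, put $r=|xy|$, and let $f$ be $p_y$ clipped pointwise to $[e^{-r}p_x,e^rp_x]$. Applying (1) in both directions gives
$$\int(p_y-f)_+\le\delta\qquad\text{and}\qquad\int(f-p_y)_+\le\delta .$$

If $\int f\le1$, let $p'$ be a convex combination of $f$ and $e^rp_x$ with integral one. Then $p'\ge f$, so $\mathrm{TV}(p',p_y)=\int(p_y-p')_+\le\delta$.

If $\int f>1$, combine $f$ with $e^{-r}p_x$ instead. Then $p'\le f$, so $\mathrm{TV}(p',p_y)=\int(p'-p_y)_+\le\delta$.

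In both cases $e^{-r}p_x\le p'\le e^rp_x$, and hence $\mathrm{KL}(p'\|p_x)\le r^2/2$. ∎
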